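# A sharp trade-off between inertia and penalty growth in the inertial proximal method for bilevel monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial proximal method for bilevel monotone equilibrium problems is known to converge when its inertial parameter satisfies $\alpha<1/3$. We determine how much more inertia a growing penalty allows. Suppose that the space is finite dimensional, that the upper level is strongly monotone with linear growth, and that the weight of the lower level grows geometrically with ratio at least $r$. For $1<r<\sqrt2$, convergence is guaranteed if and only if
$$\alpha\le \frac{1}{3-\sqrt{8-8/r^2}},$$
and $r=\sqrt2$ allows every $\alpha<1$. No error bound, Fitzpatrick condition or hypothesis on the trajectory is used. The proof rests on an inequality that bounds the length of a trajectory in terms of its diameter. This inequality also gives finite length for the inertial proximal point algorithm with geometric steps, and for an inertial proximal method of multipliers.

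**Key words.** bilevel equilibrium problem, inertial proximal algorithm, penalization, monotone bifunction, finite length

Consider two monotone bifunctions $f,g:K\times K\to\mathbb R$, where $K$ is a nonempty closed convex set in a real Hilbert space $H$. The equilibria of $f$, in the sense of Blum and Oettli [8], form the set
$$S_f:=\{x\in K: f(x,y)\ge0\ \ \forall y\in K\}.$$
The bilevel equilibrium problem selects one of them by means of $g$:
$$\text{find }\bar x\in S_f\text{ such that }g(\bar x,y)\ge0\quad\forall y\in S_f. \tag{BEP}$$

Proximal methods for (BEP) were studied by Moudafi [18] and by Chbani and Riahi [11], who followed the prox-penalization approach of [4]. Balhag, Mazgouri and Théra [7] added the inertial step of Alvarez and Attouch [2]. We recall their method, with the indices shifted for convenience.

---

**Algorithm (IPA).**

**Initialization.** Fix $\alpha\in[0,1)$, positive sequences $\{\lambda_n\}$ and $\{\beta_n\}$, and points $x_{-1},x_0\in K$.

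**Iterative step.** For $n\ge1$, put $y_n=x_{n-1}+\alpha(x_{n-1}-x_{n-2})$ and find $x_n\in K$ such that
$$\beta_nf(x_n,y)+g(x_n,y)+\frac1{\lambda_n}\langle x_n-y_n,y-x_n\rangle\ge0\quad\forall y\in K.$$

---

All the convergence theorems in [7] require $\alpha<1/3$. In particular, [7, Theorem 3] treats a strongly monotone $g$ under the conditions
$$\alpha<\tfrac13,\qquad\lambda_n\to0,\qquad\sum_n\lambda_n=+\infty,\qquad\beta_n\to+\infty,\qquad\liminf_n\lambda_n\beta_n>0.$$
Later work keeps a restriction of this kind. The splitting variant in [6] assumes $\alpha<(\sqrt3-1)/4$, and the forward-backward penalty scheme of Qu, Staudigl and Peypouquet [19] assumes $\alpha<1/3$. Larger inertia is available for convex minimization [1]. For general monotone problems it has been obtained by changing the iteration, through relaxation [3, 5] or through correction terms, as in the hierarchical method of Boţ, Chenchene, Csetnek and Hulett [10].

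In (IPA) the penalty is fully implicit, so the weight of the lower level,
$$\mu_n:=\lambda_n\beta_n,$$
may grow as fast as we wish while $\lambda_n\to0$. This suggests a question that we have not found in the literature: *can faster growth of the penalty compensate for more inertia, and how fast must that growth be?*

For $r>1$, we measure growth by the condition
$$\exists\,c>0:\qquad \mu_m\ge c\,r^{m-n}\mu_n\quad\text{for all }m\ge n\ge1. \tag{$P_r$}$$
It covers $\mu_n=r^n$, as well as rules that keep the weight fixed for several iterations and then multiply it by a constant. Define
$$\rho(\alpha):=1\quad\text{if }0\le\alpha\le\tfrac13,\qquad\rho(\alpha):=\sqrt{\frac{8\alpha^2}{6\alpha-1-\alpha^2}}\quad\text{if }\tfrac13<\alpha<1 .$$
On $[1/3,1)$ this function increases from $1$ towards $\sqrt2$.

We work with a strongly monotone $g$ of linear growth, and with $\lambda_n\to0$ and $\sum\lambda_n=+\infty$. Our main result is that (IPA) converges for all finite-dimensional problems and all weights satisfying $(P_r)$ **if and only if $r\ge\rho(\alpha)$** (Theorems 2 and 4). If $K$ is bounded, every $r>1$ allows every $\alpha<1$ (Theorem 1). We also show that polynomial weights do not suffice, even in the plane. Neither the finite dimension nor the linear growth of $g$ can be dropped (Proposition 2 and Remark 3).

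The main difficulty is that, for $\alpha>1/3$, the usual energy no longer controls $\sum\|x_n-x_{n-1}\|^2$. We replace it by a length estimate (Proposition 1). Estimates of this type are known for self-contracted curves [17, 14, 23], for some relaxations of them [15], and for proximal sequences of convex functions [14, 9]. Our trajectories can rotate and overshoot, and need not be self-contracted. To our knowledge, the resulting finite length theorem for monotone problems (Theorem 3) is new even for $\alpha=0$.

## 1. Background and technical lemmata

**Definition 1.** A function $f:K\times K\to\mathbb R$ is

1. an *equilibrium bifunction* if $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous, for each $x\in K$;
2. *monotone* if $f(x,y)+f(y,x)\le0$ on $K\times K$;
3. *$\gamma$-strongly monotone*, with $\gamma>0$, if $f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$ on $K\times K$;
4. *upper hemicontinuous* if $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$ for all $x,y,z\in K$.

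**Lemma 1** ([8, 12])**.** *Let $f$ be a monotone, upper hemicontinuous equilibrium bifunction. Then*
$$S_f=\{x\in K:f(y,x)\le0\ \ \forall y\in K\},$$
*and this set is closed and convex. Moreover, for each $z\in H$ there is exactly one $x\in K$ such that $f(x,y)+\langle x-z,y-x\rangle\ge0$ for all $y\in K$.*

Applied to $\mu_nf+\lambda_ng$, the last assertion shows that (IPA) is well defined. For $x\in K$, put
$$A^f(x):=\{b\in H:f(x,y)\ge\langle b,y-x\rangle\ \ \forall y\in K\}.$$
The operator $A^f$ is monotone whenever $f$ is.

**Lemma 2** (Kirszbraun–Valentine [24])**.** *A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

Given any sequence $\{x_n\}$ and a point $u\in H$, we write
$$d_n=x_n-x_{n-1},\qquad w_n=\alpha d_{n-1}-d_n,\qquad p_n=x_n-u,\qquad q_n=(1-\alpha)p_n+\alpha d_n .$$
With this notation, (IPA) reads
$$\mu_nf(x_n,y)+\lambda_ng(x_n,y)\ge\langle w_n,y-x_n\rangle\quad\forall y\in K. \tag{1}$$
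For $1/3<\alpha<1$ we also set
$$a=\frac{1+\alpha}{4\alpha},\qquad\tau=\frac1{\rho(\alpha)^2}=\frac1\alpha-2a^2=1-\frac{(3\alpha-1)^2}{8\alpha^2}.$$
Then $a^2<\tau<1$, the first inequality being equivalent to $(3\alpha-1)(3-\alpha)>0$.

**Lemma 3.** *The following hold for every sequence $\{x_n\}$ and every $u\in H$.*

(i) *For $0\le\alpha<1$,*
$$\|q_n\|^2\le\|q_{n-1}\|^2-2(1-\alpha)\langle w_n,p_n\rangle+\|d_n\|^2 .$$

(ii) *For $0\le\alpha\le1/3$, put $V_n=(1-2\alpha)\|p_n\|^2+\alpha\|2p_n-p_{n-1}\|^2$. Then*
$$V_n+(1-3\alpha)\|d_n\|^2+\alpha\|d_n-d_{n-1}\|^2=V_{n-1}-2\langle w_n,p_n\rangle .$$

(iii) *For $1/3<\alpha<1$, put $V_n=\alpha\tau\|p_n\|^2+\alpha\|2ap_n-p_{n-1}\|^2$ and $\Delta_n=\tau p_n-2ap_{n-1}+p_{n-2}$. Then*
$$V_n+\frac\alpha\tau\|\Delta_n\|^2=\rho(\alpha)^2V_{n-1}-2\langle w_n,p_n\rangle .$$

*Proof.* Since $q_{n-1}=q_n+w_n$, we have
$$\|q_{n-1}\|^2=\|q_n\|^2+2(1-\alpha)\langle w_n,p_n\rangle+\|w_n+\alpha d_n\|^2-\alpha^2\|d_n\|^2,$$
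which gives (i). For (ii) and (iii), expand the squares and compare with
$$-\langle w_n,p_n\rangle=\|p_n\|^2-(1+\alpha)\langle p_n,p_{n-1}\rangle+\alpha\langle p_n,p_{n-2}\rangle .$$
In (iii), use $\alpha(\tau+2a^2)=1$ and $4\alpha a=1+\alpha$. ∎

The energy in (ii) is the one used in [2, 7]. At $\alpha=1/3$, both (ii) and (iii) reduce to the $G$-stability identity, in the sense of Dahlquist [13], of the two-step backward differentiation formula.

## 2. The main results

We use the following assumptions.

**(H1)** $f$ and $g$ are monotone, upper hemicontinuous equilibrium bifunctions, and (BEP) has a solution $\bar x$.

**(H2)** $g$ is $\gamma$-strongly monotone, and there is $c_g>0$ such that $g(x,y)\le c_g(1+\|x\|+\|y\|)\|x-y\|$ on $K\times K$.

**(H3)** $\lambda_n\to0$ and $\sum_n\lambda_n=+\infty$.

Under (H2), the solution $\bar x$ is unique. Condition $(P_r)$ implies that, for some $\kappa\ge1$,
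$$\sum_{n=1}^m\mu_n\le\kappa\mu_m\quad\text{for all }m\ge1. \tag{2}$$

### 2.1. A length estimate

We first separate the contributions of the two levels.

**Lemma 4.** *Under* (H1) *and* (H2), *every sequence generated by* (IPA) *satisfies*
$$w_n=\mu_nb_n+e_n,\qquad b_n\in A^f(x_n),\qquad\|e_n\|\le c_g\lambda_n(1+2\|x_n\|).$$

*Proof.* Extend $f(x_n,\cdot)$ by $+\infty$ outside $K$. By (1) and (H2), the convex function
$$y\mapsto\mu_nf(x_n,y)-\langle w_n,y-x_n\rangle+c_g\lambda_n\big(1+2\|x_n\|+\|y-x_n\|\big)\|y-x_n\|$$
is nonnegative and vanishes at $x_n$. Its last term is continuous, and the subdifferential of that term at $x_n$ is the ball of radius $c_g\lambda_n(1+2\|x_n\|)$ centered at $0$. The subdifferential sum rule gives the result. ∎

For an interval of integers $I=[s,t]$ with $s\ge1$, put
$$\ell(I)=\sum_{n\in I}\|d_n\|,\qquad E(I)=\sum_{n\in I}\|e_n\|,\qquad D(I)=\operatorname{diam}\{x_{s-2},\dots,x_t\}.$$

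**Proposition 1.** *Let $\dim H=N<\infty$, $0\le\alpha<1$ and $\kappa\ge1$. There is a constant $M=M(N,\alpha,\kappa)$ with the following property. Suppose that $w_n=\mu_nb_n+e_n$ for $n\ge1$, that the positive numbers $\mu_n$ satisfy* (2), *and that $\langle b_n-b_m,x_n-x_m\rangle\ge0$ for all $n,m\ge1$. Then*
$$\ell(I)\le M\big(D(I)+E(I)\big)\quad\text{for every interval }I.$$

*Proof.* For a subspace $W$ with orthogonal projection $P_W$, let $\ell_W(I)=\sum_{n\in I}\|P_Wd_n\|$. We prove by induction on $k=0,\dots,N$ that there is $M_k=M_k(N,\alpha,\kappa)$ such that
$$\ell(I)\le M_k\big(D(I)+E(I)+\ell_W(I)\big)\quad\text{for all $I$ and all $W$ of codimension }k. \tag{3}$$
For $k=0$ take $M_0=1$. The case $k=N$ is the proposition. The idea of the induction is that a trajectory moves little in the direction of a chord joining two of its later points.

Assume (3) for $k-1$. Let $W$ have codimension $k$ and put $F=E+\ell_W$. Let $T\ge8$ be a constant, to be fixed in Step 5. It suffices to derive a contradiction from the existence of an interval $I_0=[s_0,t_0]$ with
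$$\ell(I_0)>TD(I_0)+8(T+1)F(I_0).$$

**Step 1: choice of a subinterval.** Let $t\in I_0$ maximize
$$\Phi(t)=\ell([s_0,t])-8(T+1)F([s_0,t]),$$
and put $\Phi(s_0-1)=0$. Since $\Phi(t)\ge\Phi(t_0)>TD(I_0)\ge0$, we have $\ell([s_0,t])>TD([s_0,t])$. For every $s\in[s_0,t]$ we also have $\Phi(t)\ge\Phi(s-1)$, that is,
$$8(T+1)F([s,t])\le\ell([s,t]).$$

Let $s$ be the largest index in $[s_0,t]$ with $\ell([s,t])>TD([s,t])$, and put $I=[s,t]$. Then $D(I)>0$. After multiplying all vectors by a constant, we may assume that $D(I)=1$. Thus $\|d_n\|\le1$ for $s-1\le n\le t$, and $I$ has more than $T$ elements. The maximality of $s$ gives
$$\ell([s',t])\le TD([s',t])\ \ \text{for }s<s'\le t,\qquad T<\ell(I)\le T+1,\qquad F(I)\le\tfrac18. \tag{4}$$

Put $v_n=\mu_nb_n=\alpha d_{n-1}-d_n-e_n$. Then $\|v_n\|\le3$ on $I$ and $\sum_I\|v_n\|\le3T$. For $s\le n\le i\le t$, monotonicity gives
$$\langle v_n,x_i-x_n\rangle\le\frac{\mu_n}{\mu_i}\langle v_i,x_i-x_n\rangle\le3\frac{\mu_n}{\mu_i}.$$
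Hence, by (2),
$$\sum_{n=s}^i\big[\langle v_n,x_i-x_n\rangle\big]_+\le3\kappa\quad\text{for every }i\in I. \tag{5}$$

**Step 2: a bound on $Q:=\sum_I\|d_n\|^2$.** For $\eta>0$, choose an integer $N_\eta\ge1$ such that every subset of $H$ of diameter at most $1$ can be partitioned into at most $N_\eta$ sets of diameter at most $\eta$. Partition the indices $s-1,\dots,t-1$ into classes according to such a partition of the corresponding points.

Consider a class with largest element $i$, and let $n-1$ belong to it. If $n-1=i$, we use $-\langle v_n,d_n\rangle\le3$. Otherwise $s\le n\le i$, and
$$-\langle v_n,d_n\rangle=\langle v_n,x_{n-1}-x_i\rangle+\langle v_n,x_i-x_n\rangle\le\eta\|v_n\|+\langle v_n,x_i-x_n\rangle.$$
Summing, and using (5) once for each class, we get
$$-\sum_I\langle v_n,d_n\rangle\le3\eta T+3(\kappa+1)N_\eta .$$
Now sum the identity
$$\|d_n\|^2=\alpha\langle d_{n-1},d_n\rangle-\langle v_n,d_n\rangle-\langle e_n,d_n\rangle$$
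over $I$. Since $\sum_I\langle d_{n-1},d_n\rangle\le Q+\frac12$, this yields
$$(1-\alpha)Q\le1+3\eta T+3(\kappa+1)N_\eta. \tag{6}$$

**Step 3: choice of a chord.** By (4),
$$\operatorname{diam}\{x_s,\dots,x_t\}=D([s+2,t])\ge\frac{T-2}T>\frac14 .$$
Let $j\in I$ be the largest index with $\operatorname{diam}\{x_j,\dots,x_t\}\ge1/4$. Then there is $m\in[j+1,t]$ such that $h:=x_j-x_m$ has norm at least $1/4$.

If $j+3\le t$, then $D([j+3,t])<1/4$. So (4) gives $\ell([j+1,t])\le2+T/4$, and this bound is trivial when $j+3>t$. Therefore the interval $I'=[s,j]$ satisfies
$$\ell(I')\ge T/2. \tag{7}$$

We have $\|P_Wh\|\le\ell_W(I)\le1/8$, so $\|h-P_Wh\|\ge1/8$. Hence $W'=W+\mathbb Rh$ has codimension $k-1$, and every $d\in H$ satisfies
$$\|P_{W'}d\|\le\|P_Wd\|+8|\langle d,h-P_Wh\rangle|\le2\|P_Wd\|+8|\langle d,h\rangle|. \tag{8}$$

**Step 4: motion along the chord.** Let $i\in\{j,m\}$, and sum Lemma 3(i) over $I'$ with $u=x_i$. Since $\|q_{s-1}\|\le1$ and $E(I)\le1/8$, we obtain
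$$\sum_{I'}\langle v_n,x_n-x_i\rangle\le\frac{1+Q}{2(1-\alpha)}+1 .$$
By (5), the negative parts of these terms add up to at most $3\kappa$. Thus
$$\sum_{I'}|\langle v_n,x_n-x_i\rangle|\le\frac{1+Q}{2(1-\alpha)}+1+6\kappa .$$
Because $h=(x_n-x_m)-(x_n-x_j)$, it follows that
$$\sum_{I'}|\langle w_n,h\rangle|\le\frac{1+Q}{1-\alpha}+3+12\kappa .$$
Also, $d_n=\alpha d_{n-1}-w_n$ gives
$$(1-\alpha)\sum_{I'}|\langle d_n,h\rangle|\le1+\sum_{I'}|\langle w_n,h\rangle| .$$
Combining these bounds with (6) and (8), we find
$$\ell_{W'}(I')\le C_*(\eta T+N_\eta), \tag{9}$$
where $C_*$ depends only on $\alpha$ and $\kappa$.

**Step 5: conclusion.** Apply the induction hypothesis to $I'$ and $W'$. By (7) and (9),
$$T/2\le M_{k-1}\big(2+C_*\eta T+C_*N_\eta\big).$$
This is false if we first fix $\eta=1/(4M_{k-1}C_*)$ and then fix $T>\max\{8,\,4M_{k-1}(2+C_*N_\eta)\}$. These choices depend only on $N$, $\alpha$, $\kappa$ and $k$. So (3) holds with $M_k=8(T+1)$. ∎

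**Remark 1.** For nondecreasing weights, (2) is necessary for such an estimate, already when $\alpha=0$ and $e_n=0$. In $H=\mathbb C$, take $x_{-1}=x_0=1$ and
$$x_n=\frac{x_{n-1}}{1+\mathrm i\varepsilon\mu_n},\qquad b_n=\mathrm i\varepsilon x_n,\qquad\varepsilon=\Big(\sum_{n\le m}\mu_n^2\Big)^{-1/2}.$$
Then $e^{-1/2}\le|x_n|\le1$ for $n\le m$. So $D([1,m])\le2$, whereas $\ell([1,m])\ge e^{-1/2}(\sum_{n\le m}\mu_n/\mu_m)^{1/2}$.

### 2.2. Convergence analysis

Our first theorem says that a trajectory can fail to converge only by growing, along a subsequence, at least as fast as the weights.

**Theorem 1.** *Let $\dim H<\infty$ and $0\le\alpha<1$. Assume* (H1)–(H3), *and $(P_r)$ for some $r>1$. A sequence generated by* (IPA) *converges to $\bar x$ if and only if $\|x_n\|/\mu_n\to0$. In particular, it converges whenever $K$ is bounded.*

*Proof.* Necessity is clear, since $\mu_n\to+\infty$. Conversely, suppose that $\|x_n\|/\mu_n\to0$. By (2) and Lemma 4, $b_n\to0$. Take $u=\bar x$ and put
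$$R_n=1+\max_{-1\le k\le n}\|p_k\| .$$
Choose $y=\bar x$ in (1), and use $f(x_n,\bar x)\le0$ and the strong monotonicity of $g$. This gives
$$\langle w_n,p_n\rangle\ge\lambda_n\big(\gamma\|p_n\|^2+g(\bar x,x_n)\big)\ge\lambda_n\Big(\frac\gamma2\|p_n\|^2-C_0\Big) \tag{10}$$
for some $C_0\ge0$. The second inequality holds because $g(\bar x,\cdot)$ has an affine minorant.

**Step 1: $\operatorname{dist}(x_n,S_f)=o(1+\|p_n\|)$.** For every $y\in K$,
$$f(y,x_n)\le-f(x_n,y)\le\|b_n\|\,\|x_n-y\|. \tag{11}$$
It is enough to consider subsequences of two kinds. If $x_n\to x$, then (11) and Lemma 1 give $x\in S_f$.

Suppose instead that $\|p_n\|\to\infty$ and $p_n/\|p_n\|\to v$. Fix $t>0$ and put $t_n=t/\|p_n\|$. For large $n$, convexity and $f(y,\bar x)\le0$ give
$$f(y,\bar x+t_np_n)\le t_n\|b_n\|\,\|x_n-y\|\longrightarrow0 .$$
So $\bar x+tv\in S_f$ for every $t>0$. Hence
$$\operatorname{dist}(x_n,S_f)\le\big\|p_n-\|p_n\|v\big\|=o(\|p_n\|).$$

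**Step 2: $\|d_n\|=o(R_n)$.** Put $v_n=\mu_nb_n$. Since $\lambda_n\to0$, we have $\|e_n\|=o(R_n)$ and $\|v_n\|=O(R_n)$. For $z\in S_f$ we have $\langle b_n,z-x_n\rangle\le f(x_n,z)\le0$. Taking for $z$ the projection of $x_{n-1}$ onto $S_f$, we get
$$-\langle v_n,d_n\rangle\le\|v_n\|\operatorname{dist}(x_{n-1},S_f)=o(R_n^2).$$
Therefore $\|d_n\|^2\le\alpha\|d_{n-1}\|\|d_n\|+o(R_n^2)$. The number $\delta=\limsup\|d_n\|/R_n\le2$ thus satisfies $\delta^2\le\alpha\delta^2$, so $\delta=0$.

**Step 3: $\{x_n\}$ is bounded.** For $0\le k<m$, put $\Lambda_{k,m}=\sum_{n=k+1}^m\lambda_n$. By Proposition 1 and Lemma 4,
$$\ell([k+1,m])\le C_1R_m(1+\Lambda_{k,m}),$$
with $C_1$ independent of $k$ and $m$. Summing Lemma 3(i), we obtain
$$\|q_m\|^2-\|q_k\|^2\le C_1R_m(1+\Lambda_{k,m})\max_{k<n\le m}\|d_n\|-2(1-\alpha)\sum_{n=k+1}^m\langle w_n,p_n\rangle. \tag{12}$$

Suppose that $R_m\to\infty$. By Step 2, $\max_{0\le n\le m}\|d_n\|=o(R_m)$. Let $m\to\infty$ through indices with $R_m=1+\|p_m\|$, and let $k$ be the last index in $[0,m-1]$ with $\|p_k\|\le R_m/2$. For large $m$, (10) gives $\langle w_n,p_n\rangle\ge\gamma\lambda_nR_m^2/16$ whenever $k<n\le m$. Dividing (12) by $R_m^2$, we find
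$$\tfrac34(1-\alpha)^2\le o(1)+\Big(o(1)-\frac{(1-\alpha)\gamma}8\Big)\Lambda_{k,m},$$
which is impossible.

**Step 4: $x_n\to\bar x$.** By Steps 1–3, $d_n\to0$ and all cluster points of $\{x_n\}$ lie in $S_f$. Lower semicontinuity then gives $\liminf g(\bar x,x_n)\ge0$. By (10) and (12), there are numbers $\varepsilon_k\downarrow0$ such that, for $m\ge k$,
$$\|q_m\|^2\le\|q_k\|^2+\varepsilon_k+\sum_{n=k+1}^m\lambda_n\big(\varepsilon_k-2(1-\alpha)\gamma\|p_n\|^2\big).$$

We finish with a last-index argument in the spirit of [16]. Fix $\eta>0$. Since $\sum\lambda_n=+\infty$, the last inequality forces $\|p_k\|\le\eta$ for infinitely many $k$. Let $k(m)$ be the last such index not exceeding $m$. Then $k(m)\to\infty$, and for large $m$,
$$\|q_m\|^2\le\|q_{k(m)}\|^2+\varepsilon_{k(m)}.$$
As $q_n-(1-\alpha)p_n\to0$, we conclude that $\limsup\|p_m\|\le\eta$. Since $\eta$ is arbitrary, $x_n\to\bar x$. ∎

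We now remove the condition on the trajectory.

**Theorem 2.** *Let $\dim H<\infty$ and $0\le\alpha<1$. Assume* (H1)–(H3), *and $(P_r)$ with $r>1$ and $r\ge\rho(\alpha)$. Then every sequence generated by* (IPA) *converges to $\bar x$.*

*Proof.* Let $V_n$ be as in Lemma 3, with $u=\bar x$. It dominates a positive multiple of $\|p_n\|^2$, and $\mu_n\ge c\mu_1r^{n-1}$. By Theorem 1, it suffices to show that $r^{-2n}V_n\to0$.

By Lemma 3 and (10),
$$V_n\le\rho(\alpha)^2V_{n-1}+2C_0\lambda_n .$$
This settles the case $r>\rho(\alpha)$.

Suppose that $r=\rho(\alpha)$. Then $\alpha>1/3$, and
$$V_n+\frac\alpha\tau\|\Delta_n\|^2+\gamma\lambda_n\|p_n\|^2\le r^2V_{n-1}+2C_0\lambda_n .$$
Multiply by $r^{-2n}$, and note that $\sum\lambda_nr^{-2n}<\infty$. It follows that $r^{-2n}V_n$ converges, that $r^{-n}\Delta_n\to0$, and that $\sum\lambda_nr^{-2n}\|p_n\|^2<\infty$. By (H3), $r^{-n}p_n\to0$ along a subsequence.

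By (10), $\langle w_{n+1},p_{n+1}\rangle$ is bounded below. Hence, for a constant $C$,
$$\|p_{n+1}\|\le2\|p_n\|+\alpha\|p_{n-1}\|+C .$$
Since $p_{n-1}=\Delta_{n+1}-\tau p_{n+1}+2ap_n$ and $a,\tau<1$, we get
$$(1-\alpha)\|p_{n-1}\|\le\|\Delta_{n+1}\|+4\|p_n\|+C .$$
Thus $r^{-n}p_{n-1}\to0$ along the same subsequence, and the limit of $r^{-2n}V_n$ is zero. ∎

When $g=0$, (IPA) is the inertial proximal point algorithm with steps $\mu_n$, and the conclusion is stronger.

**Theorem 3.** *Let $\dim H<\infty$, $0\le\alpha<1$ and $g=0$. Assume* (H1), *and $(P_r)$ with $r>1$. If $r>\rho(\alpha)$, or if $K$ is bounded, then*
$$\sum_n\|x_n-x_{n-1}\|<+\infty,$$
*and $\{x_n\}$ converges to a point of $S_f$.*

*Proof.* By (1), $b_n:=w_n/\mu_n\in A^f(x_n)$, and $\langle w_n,p_n\rangle\ge0$ for $u\in S_f$. Lemma 3 gives $\|x_n\|=O(\rho(\alpha)^n)$. So $b_n\to0$ under either hypothesis. Steps 1–3 of the proof of Theorem 1 apply with $e_n$ and $\lambda_n$ replaced by $0$. They show that $\{x_n\}$ is bounded and that $\operatorname{dist}(x_n,S_f)\to0$. Proposition 1, with $E=0$, gives finite length. ∎

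### 2.3. Sharpness

Throughout this subsection, $1/3<\alpha<1$. Our examples have the form
$$K=H,\qquad f(x,y)=\langle Bx,y-x\rangle,\qquad g(x,y)=\langle x,y-x\rangle, \tag{13}$$
where $B:H\to H$ is cocoercive and $B0=0$. Then (H1) and (H2) hold with $\bar x=0$, and (IPA) becomes
$$w_n=\mu_nBx_n+\lambda_nx_n. \tag{14}$$
We say that the weights $\{\mu_n\}$ *fail on $H$* if, for every positive sequence $\lambda_n\to0$, there is such an operator $B$ for which (14) has an unbounded solution.

We construct the trajectory first and the operator afterwards. The interpolation of cocoercive operators through Lemma 2 is standard; see [22].

**Lemma 5.** *Let $\{x_n\}$ be unbounded, let $\{\mu_n\}$ be eventually nondecreasing, and put $Z_n=\|x_n\|^2/\mu_n$. Suppose that there are $c,C>0$ such that, for all large $n$ and all $m>n$,*

(a) $\langle w_n,x_n\rangle\ge c\|x_n\|^2$ *and* $\|w_n\|\le C\|x_n\|$;

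(b) $\Gamma_{n,m}:=\langle w_n/\mu_n-w_m/\mu_m,\,x_n-x_m\rangle\ge c(Z_n+Z_m)$;

(c) $|\langle x_n,x_m\rangle|/\mu_n\le C(Z_n+Z_m)$.

*Then $\{\mu_n\}$ fails on $H$.*

*Proof.* Let $\lambda_n\to0$ and put $b_n=(w_n-\lambda_nx_n)/\mu_n$. By (c),
$$\big|\langle b_n-b_m,x_n-x_m\rangle-\Gamma_{n,m}\big|\le(1+2C)\max\{\lambda_n,\lambda_m\}(Z_n+Z_m).$$
So there are $n_1$ and $C'$ such that, for $m>n\ge n_1$,
$$\langle b_n-b_m,x_n-x_m\rangle\ge\tfrac c2(Z_n+Z_m),\qquad\langle b_n,x_n\rangle\ge\tfrac c2Z_n,\qquad\|b_n\|^2\le C'Z_n .$$

Consider the pairs $(0,0)$ and $(x_n,b_n)$, $n\ge n_1$. For some $\theta>0$, any two of them satisfy $\langle b-b',x-x'\rangle\ge\theta\|b-b'\|^2$. This means that $x\mapsto x-2\theta b$ is well defined and nonexpansive on these points. Extend it to a nonexpansive map $\mathcal T$ on $H$, and put $B=(\mathrm{Id}-\mathcal T)/(2\theta)$. Then $B$ is cocoercive, $B0=0$, and (14) holds for $n\ge n_1$.

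Since $\alpha>0$, equation (14) can be solved for $x_{n-2}$. Doing so for $n=n_1-1,\dots,1$ changes finitely many terms and produces a solution for all $n\ge1$. ∎

Put $\Pi(s)=(1-s)(1-\alpha s)$. For $1<\sigma<\rho(\alpha)$, define the complex numbers
$$\zeta=a+\mathrm i\sqrt{\sigma^{-2}-a^2},\qquad z=1/\zeta,\qquad\omega=-\Pi(\zeta).$$
Since $a^2<\tau<\sigma^{-2}$, the number $z$ is not real. Direct computation gives
$$|z|=\sigma,\qquad\operatorname{Re}\omega=\alpha(\sigma^{-2}-\tau)>0. \tag{15}$$
The spiral $x_n=z^n$ satisfies $w_n=\omega x_n$. In the next proof we follow such a spiral while the weight is constant, and pass to an orthogonal subspace each time the weight jumps.

**Theorem 4.** *Let $1/3<\alpha<1$ and $1<r<\rho(\alpha)$. There are integers $N$ and $L$ such that the weights*
$$\mu_n=r^{L\lfloor(n-1)/L\rfloor}$$
*fail on $\mathbb R^N$. These weights are nondecreasing and satisfy $(P_r)$.*

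*Proof.* Condition $(P_r)$ follows from $r^{n-L}\le\mu_n\le r^{n-1}$. Fix $\sigma\in(r,\rho(\alpha))$, with $\zeta,z,\omega$ as above, and an integer $\nu\ge4$ such that
$$r^{\nu-2}<\sigma^{\nu-3}. \tag{16}$$

**Step 1: one block.** On $\mathbb R\times\mathbb C\simeq\mathbb R^3$, let $A(t,\xi)=(\theta t,\omega\xi-t)$, where $\theta>4$ and $4\theta\operatorname{Re}\omega>1$. This linear map is strongly monotone. Define $\pi_i=(t_i,\xi_i)$ by
$$\pi_{-1}=0,\qquad\pi_0=(1,0),\qquad\pi_i+A\pi_i=(1+\alpha)\pi_{i-1}-\alpha\pi_{i-2}\quad(i\ge1).$$
By induction, $|t_i|\le1$, and $t_i$ is a polynomial of degree exactly $i$ in $1/(1+\theta)$. Avoiding countably many values of $\theta$, we may assume that the numbers $t_i$, $i\ge0$, are nonzero and pairwise distinct.

The recursion gives the generating functions
$$\sum_{i\ge0}t_is^i=\frac{1+\theta}{\theta+\Pi(s)},\qquad\sum_{i\ge0}\xi_is^i=\frac{1-\Pi(s)}{(\theta+\Pi(s))(\omega+\Pi(s))}.$$
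The polynomial $\theta+\Pi$ has no zero in the closed unit disc. One zero of $\omega+\Pi$ is $\zeta$. The other lies outside that disc, since the product of the two is $(1+\omega)/\alpha$. Also, $1-\Pi(\zeta)=1+\omega\ne0$. Hence
$$\xi_i=c_0z^i+O(1)\quad\text{with }c_0\ne0 .$$
It follows that there are $c_1,C_2>0$ such that, for $0\le i'<i$,
$$\|\pi_i\|\le C_2\sigma^i,\qquad\langle A\pi_i,\pi_i\rangle\ge2c_1\sigma^{2i},\qquad\langle A(\pi_i-\pi_{i'}),\pi_i-\pi_{i'}\rangle\ge2c_1\sigma^{2i}. \tag{17}$$
Indeed, for large $i$ we use $|\xi_i|-|\xi_{i'}|\ge|c_0|(\sigma^i-\sigma^{i-1})-O(1)$. The finitely many other cases are covered by the choice of $\theta$.

**Step 2: joining the blocks.** Let $H=(\mathbb R^3)^\nu$, and let $U_k$ embed $\mathbb R^3$ as the factor numbered $k$ modulo $\nu$. Fix $\delta\in(0,1)$ with $\delta^2\le c_1/4$. Put $G=\delta\sigma^L$, where $L\ge3$ is large enough that $G>r^L$. Below, the constants $C$ do not depend on $L$.

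For $n=kL+i$ with $k\ge0$ and $1\le i\le L$, we have $\mu_n=r^{kL}$. Define
$$x_n=G^kU_k\pi_i+\mathbf 1_{\{i=L\}}G^{k+1}U_{k+1}\pi_0,\qquad X_n=G^k\sigma^i,\qquad Y_n=X_n^2/\mu_n .$$
For $k\ge1$, the recursion for $\pi_i$ gives
$$w_n=G^kU_kA\pi_i-\mathbf 1_{\{i=L\}}G^{k+1}U_{k+1}\pi_0+G^{k-1}U_{k-1}\psi_i,$$
where $\psi_1=(1+\alpha)\pi_L-\alpha\pi_{L-1}$, $\psi_2=-\alpha\pi_L$, and $\psi_i=0$ for $i\ge3$. The three terms are mutually orthogonal. Moreover,
$$C^{-1}X_n\le\|x_n\|\le CX_n,\qquad\|w_n\|\le CX_n .$$
So $\{x_n\}$ is unbounded, and it suffices to check Lemma 5 with $Y_n$ in place of $Z_n$.

**Step 3: indices in the same block.** When $i=L$ we have $G^{k+1}=\delta X_n$. By (17), for every $n>L$ and every $m>n$ in the same block,
$$\langle w_n,x_n\rangle\ge(2c_1-\delta^2)X_n^2\ge c_1X_n^2,\qquad\langle w_n-w_m,x_n-x_m\rangle\ge c_1X_m^2 .$$
This proves (a). It also proves (b) within a block, where (c) follows from the Cauchy–Schwarz inequality.

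**Step 4: indices in different blocks.** Let $n=kL+i$ and $m=(k+j)L+i'$, with $k,j\ge1$. By Step 3,
$$\Gamma_{n,m}\ge c_1(Y_n+Y_m)-\frac{|\langle w_m,x_n\rangle|}{\mu_m}-\frac{|\langle w_n,x_m\rangle|}{\mu_n}. \tag{18}$$
Since $\mu_m\ge r^L\mu_n$,
$$\frac{|\langle w_m,x_n\rangle|}{\mu_m}\le C\frac{X_nX_m}{\mu_m}\le Cr^{-L/2}(Y_n+Y_m).$$

For the last term of (18), note that $w_n$ lies in the factors $k-1,k,k+1$, and that $x_m$ lies in the factors $k+j,k+j+1$. There are two cases.

- If $j\le\nu-3$, then $\langle w_n,x_m\rangle=0$ unless $j=1$ and $i=L$, in which case it equals $-G^{2k+2}t_{i'}$. Therefore
$$\frac{|\langle w_n,x_m\rangle|}{\mu_n}\le\delta^2Y_n\le\frac{c_1}4Y_n .$$
- If $j\ge\nu-2$, then $X_n/X_m\le\sigma^LG^{-j}$ gives
$$\frac{|\langle w_n,x_m\rangle|}{\mu_n}\le C\sigma^L\Big(\frac{r^L}G\Big)^{j}Y_m\le C\delta^{2-\nu}\Big(\frac{r^{\nu-2}}{\sigma^{\nu-3}}\Big)^LY_m .$$

By (16) and (18), $\Gamma_{n,m}\ge\frac{c_1}2(Y_n+Y_m)$ for all such pairs once $L$ is large. The same two bounds hold with $x_n$ in place of $w_n$, which proves (c). Lemma 5 now applies, with $N=3\nu$. ∎

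Theorems 2 and 4 together answer our question.

**Corollary 1.** *Let $0\le\alpha<1$ and $r>1$. The following are equivalent.*

1. (IPA) *converges to $\bar x$ from all starting points, for every finite-dimensional problem satisfying* (H1)–(H2) *and all parameters satisfying* (H3) *and $(P_r)$.*
2. $r\ge\rho(\alpha)$.
3. *Either $r\ge\sqrt2$, or $\alpha\le\big(3-\sqrt{8-8/r^2}\big)^{-1}$.*

The next result shows that polynomial weights do not improve on $1/3$, and that the finite dimension is needed.

**Proposition 2.** *Let $1/3<\alpha<1$.*

(i) *There is $r_0>1$ such that all weights with $1\le\mu_{n+1}/\mu_n\le r_0$ for large $n$ fail on $\mathbb R^2$.*

(ii) *All nondecreasing weights fail on $L^2(\mathbb R)$.*

*Proof.* (i) Take $x_n=z^n\in\mathbb C$ as in (15). Put $\varepsilon=\operatorname{Re}\omega/(2|\omega|)$ and $r_0=\sigma^\varepsilon$. Condition (a) of Lemma 5 is clear. For large $n$ and $m>n$,
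$$\Big(\frac{\mu_m}{\mu_n}-1\Big)|x_n|\le(\sigma^{\varepsilon(m-n)}-1)\sigma^n\le\varepsilon(\sigma^m-\sigma^n)\le\varepsilon|x_m-x_n| .$$
Therefore
$$\mu_m\Gamma_{n,m}=\operatorname{Re}\omega\,|x_m-x_n|^2+\Big(\frac{\mu_m}{\mu_n}-1\Big)\langle\omega x_n,x_n-x_m\rangle\ge\frac{\operatorname{Re}\omega}2\Big(1-\frac1\sigma\Big)^2|x_m|^2 .$$
Since $|x_n|/\mu_n\le|x_m|/\mu_m$, conditions (b) and (c) follow.

(ii) Let $\chi\ge0$ be smooth, even, compactly supported and nonincreasing on $[0,\infty)$, with $\|\chi\|_{L^2}=1$. Put $\phi(t)=\langle\chi,\chi(\cdot-t)\rangle$, which is even and compactly supported. For $t\ge0$,
$$\phi'(t)=-\int_0^\infty\chi'(s)\big(\chi(t+s)-\chi(t-s)\big)\,ds\le0 .$$
The function $-\phi''(t)=\langle\chi',\chi'(\cdot-t)\rangle$ has a positive, strict global maximum at $0$. This maximum is nondegenerate, since $\phi^{(4)}(0)=\|\chi''\|^2>0$.

By Taylor's formula,
$$\Psi_h(t):=-\phi(t)+(1+\alpha)\phi(t+h)-\alpha\phi(t+2h)=(1-\alpha)h\phi'(t)+h^2G_h(t),$$
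where $G_h\to\frac{3\alpha-1}2(-\phi'')$ uniformly, together with two derivatives, as $h\downarrow0$. We can therefore fix a small $t_0>0$, and then a small $h>0$, such that:

- $G_h(0)>0$, and $G_h(t)<G_h(0)$ for $|t|\ge t_0$;
- $G_h$ is strictly concave on $[-t_0,t_0]$;
- $\Psi_h'<0$ on $[0,t_0]$.

Since $\phi'$ is odd and is nonpositive on $[0,\infty)$, it follows that for all $t>0$,
$$\Psi_h(0)>0,\qquad\Psi_h(t)<\Psi_h(0),\qquad\Psi_h(t)+\Psi_h(-t)<2\Psi_h(0). \tag{19}$$

Take $x_n=\sigma^n\chi(\cdot-nh)$. For $\sigma=1$ we have $\langle w_n,x_m\rangle=\Psi_h((m-n)h)$. For every $\sigma$, both $\langle w_n,x_m\rangle$ and $\langle x_n,x_m\rangle$ vanish when $|m-n|$ exceeds a fixed number. After division by $\sigma^{2n}$, only finitely many cross terms are therefore involved. By (19) and continuity, there are $\sigma>1$ and $c>0$ such that, for $m>n$,
$$\langle w_n,x_n\rangle\ge c\sigma^{2n},\qquad\langle w_n,x_n-x_m\rangle\ge c\sigma^{2n},\qquad\langle w_n-w_m,x_n-x_m\rangle\ge c(\sigma^{2n}+\sigma^{2m}).$$
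Thus (a) holds, and (b) follows from
$$\Gamma_{n,m}=\frac1{\mu_m}\langle w_n-w_m,x_n-x_m\rangle+\Big(\frac1{\mu_n}-\frac1{\mu_m}\Big)\langle w_n,x_n-x_m\rangle .$$
Finally, (c) holds because $|\langle x_n,x_m\rangle|\le C\|x_n\|^2$. ∎

**Remark 2.** The Fitzpatrick condition of [7] does not change the threshold. When $S_f=\{0\}$, it asks that
$$\sum_n\mu_n\mathcal F_f(0,2p/\beta_n)<\infty\quad\text{for all }p\in H,\qquad\text{where }\ \mathcal F_f(0,p)=\sup_y\{\langle p,y\rangle+f(y,0)\}.$$
The example of Theorem 4 can be modified to satisfy it.

Since $G>r^L$, we have $\mu_n\le C\|x_n\|^{1-\varepsilon}$ for some $\varepsilon\in(0,1)$. The monotone Lipschitz map $\Theta x=\min\{1,\|x\|^{\varepsilon-1}\}x$ then satisfies $\|\Theta x_n\|\le C\|x_n\|/\mu_n$ and
$$\langle\Theta x_n-\Theta x_m,x_n-x_m\rangle\le2\big(\|x_n\|^{1+\varepsilon}+\|x_m\|^{1+\varepsilon}\big)\le C(Z_n+Z_m).$$
In Lemma 5 we may thus interpolate $b_n-\eta\Theta x_n$ for a small $\eta>0$, and add $\eta\Theta$ to the resulting operator. The new operator satisfies $\langle By,y\rangle\ge\eta\min\{\|y\|^2,\|y\|^{1+\varepsilon}\}$. Hence $S_f=\{0\}$, $\mathcal F_f(0,\cdot)$ is finite, and $\mathcal F_f(0,p)\le\|p\|^2/(4\eta)$ for $\|p\|\le\eta$. The condition holds because $\sum\lambda_n^2/\mu_n<\infty$.

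**Remark 3.** The growth bound in (H2), which is not assumed in [7], cannot be omitted when $\alpha>1/3$. Take $K=\mathbb C$ and $f=0$, so that the weights play no role. Let $\lambda_n=1/(n+n_0)$, $x_n=z^n$ and $a_n=\omega x_n/\lambda_n$. For $m>n$ we have $(m-n)|x_n|\le|x_m-x_n|/(\sigma-1)$. So, if $n_0$ is large,
$$\langle a_m-a_n,x_m-x_n\rangle\ge\Big(n_0\operatorname{Re}\omega-\frac{|\omega|}{\sigma-1}\Big)|x_m-x_n|^2\ge|x_m-x_n|^2 .$$
Extend the pairs $(x_n,a_n-x_n)$ to a maximally monotone operator $A_0$. Its domain is nearly convex [21, Theorem 12.41] and contains the spiral, whose convex hull is $\mathbb C$. So its domain is $\mathbb C$. The bifunction
$$g(x,y)=\max_{v\in x+A_0x}\langle v,y-x\rangle$$
is strongly monotone and satisfies (H1), and (IPA) generates the unbounded sequence $\{z^n\}$.

## 3. Application to optimization and saddle point problems

Let $U$ and $V$ be nonempty closed convex subsets of Euclidean spaces. Let $\mathcal L:U\times V\to\mathbb R$ be such that $\mathcal L(\cdot,v)$ and $-\mathcal L(u,\cdot)$ are convex and lower semicontinuous. On $K=U\times V$, put
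$$f\big((u,v),(u',v')\big)=\mathcal L(u',v)-\mathcal L(u,v').$$
This is a monotone, upper hemicontinuous equilibrium bifunction. Its equilibria are the saddle points of $\mathcal L$, and we assume that one exists.

### 3.1. Minimization under a saddle point constraint

Let $\varphi$ be strongly convex with Lipschitz gradient, and put $g(x,y)=\langle\nabla\varphi(x),y-x\rangle$. Then (H1) and (H2) hold, and Theorems 1 and 2 give the following.

**Corollary 2.** *Let $0\le\alpha<1$, $\lambda_n=1/n$ and $\beta_n=nr^n$ with $r\ge\sqrt2$. Then* (IPA) *converges to the saddle point of $\mathcal L$ that minimizes $\varphi$. If $U$ and $V$ are bounded, as in a matrix game, the same holds for every $r>1$.*

### 3.2. An inertial proximal method of multipliers

Consider the problem of minimizing $\psi(u)$ subject to $h(u)\le0$, where $\psi$ and the components of $h:\mathbb R^p\to\mathbb R^m$ are finite convex functions. Take $\mathcal L(u,v)=\psi(u)+\langle v,h(u)\rangle$ on $\mathbb R^p\times\mathbb R^m_+$, and $g=0$. Writing $y_n=(\hat u_n,\hat v_n)$ for the extrapolated point, (IPA) becomes Rockafellar's proximal method of multipliers [20] with inertia:
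$$u_n=\operatorname*{argmin}_u\Big\{\psi(u)+\frac{\|[\hat v_n+\mu_nh(u)]_+\|^2+\|u-\hat u_n\|^2}{2\mu_n}\Big\},\qquad v_n=[\hat v_n+\mu_nh(u_n)]_+ .$$
Theorem 3 applies directly.

**Corollary 3.** *Suppose that a Karush–Kuhn–Tucker pair exists and that $\mu_{n+1}\ge\sqrt2\,\mu_n$ for all $n$. Then, for every $\alpha\in[0,1)$, the sequence $(u_n,v_n)$ has finite length and converges to such a pair.*

## 4. Numerical illustration

The following values are computed from the formula for $\rho$.

| $\alpha$ | $1/3$ | $0.4$ | $0.5$ | $0.75$ | $0.9$ | $\to1$ |
|---|---|---|---|---|---|---|
| $\rho(\alpha)$ | $1$ | $1.016$ | $1.069$ | $1.238$ | $1.344$ | $\sqrt2$ |

For $\alpha=1/2$ we have $\rho(\alpha)=\sqrt{8/7}$. Increasing $\mu_n$ by $7\%$ per iteration therefore guarantees convergence in every finite dimension.

For the same $\alpha$, the choice $\zeta=\frac34+\frac35\mathrm i$ gives $\omega=0.02375+0.45\,\mathrm i$ and $\sigma\approx1.0412$. Proposition 2(i) then gives divergence in the plane for $\mu_n=1.001^n$, and for $\mu_n=n^p$ with any $p\ge0$. For $r=1.03$, inequality (16) holds with $\nu=6$, so Theorem 4 gives a divergent example in $\mathbb R^{18}$.

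## 5. Concluding remark

In finite dimension, the bound $1/3$ is the value at $r=1$ of the curve $\alpha=(3-\sqrt{8-8/r^2})^{-1}$, which reaches $1$ at $r=\sqrt2$. Our results concern the convergence of the exact iteration. They do not claim that more inertia makes it faster, and large weights can make the subproblems harder to solve.

The threshold is sharp for the class $(P_r)$ and for all finite dimensions taken together. The examples of Theorem 4 use piecewise constant weights, and their dimension grows as $r\uparrow\rho(\alpha)$. For a fixed dimension $N\ge2$, or for the single family $\mu_n=r^n$, we have shown only that the critical ratio lies between $r_0>1$ and $\rho(\alpha)$. Its exact value in those cases remains open.
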